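# On Compact Sets Missed by All Geodesics from a Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland's variational principle implies that, on a complete Riemannian Hilbert manifold, the geodesics issuing from any point cover a residual set. This paper constructs a complete homogeneous manifold in which every compact set is missed by all the geodesics issuing from a suitable point. Hence there is no measure on it for which "residual" can be replaced, at every base point, by "almost all." The method also gives a coercive quartic polynomial on Hilbert space whose derivative omits a translate of every compact set. In the other direction, given a finite measure carried by a set of σ-finite length in a complete separable manifold, a generic point is joined to almost every point by a minimal geodesic. This can fail for a set of Hausdorff dimension one.

## 1. The Main Result

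Let $M$ be a connected, separable $C^\infty$ manifold modelled on a Hilbert space. We give it a Riemannian metric which defines the topology of each tangent space, and assume it complete for the associated distance $d$. For $p\in M$, let

$$\mathcal E(p)=\exp_p(T_pM)$$

be the union of all geodesics through $p$, and let $\mathcal M(p)\subset\mathcal E(p)$ be the set of points joined to $p$ by a minimal geodesic. Both are continuous images of closed subsets of $T_pM$, hence universally measurable.

Ekeland [10, Theorem 6.3] proved that any two points are joined by a path which is nearly minimal and nearly geodesic, and pointed out the question whether $\mathcal E(p)=M$. Atkin [1] found an example with two points joined by no geodesic. Ekeland [11] then proved that $\mathcal M(p)$ is always *residual*, i.e., contains a dense $G_\delta$. We show that the complement of $\mathcal E(p)$ can nevertheless be very large.

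**THEOREM 1.1.** *There is a two-step nilpotent Lie group $G$, diffeomorphic to $\ell^2$ and carrying a complete left-invariant Riemannian metric, with the following property. For every compact set $K\subset G$ there is a point $p\in G$ such that*

$$\mathcal E(p)\cap K=\emptyset .$$

The proof has two parts. A resonance with a continuous spectrum rules out the geodesics of large vertical momentum, and compactness rules out the others. Multiplication operators without eigenvalues have been used before to remove critical points, notably by Shkarin [17]. The integration of the geodesic equation on two-step groups is classical; see Eberlein [8].

Let $Z$ be a separable infinite-dimensional real Hilbert space, with inner product $z\cdot z'$ and norm $|z|$. Let $(a_n)$ be a dense sequence in its unit sphere. On $\Omega=\mathbb N\times[0,1]$, with the product of counting and Lebesgue measure, define

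$$s:\Omega\to Z,\qquad s(n,t)=t\,a_n .$$

Regard $H=L^2(\Omega;\mathbb C)$ as a real Hilbert space with norm $\|\cdot\|$. The formula

$$\omega(x,y)=\int_\Omega \operatorname{Im}(\bar x y)\,s$$

defines a bounded antisymmetric bilinear map $H\times H\to Z$. We take $G=H\times Z$, with product and metric

$$(x,z)(x',z')=(x+x',\ z+z'+\omega(x,x')),\tag{1.1}$$

$$\|(\xi,\zeta)\|^2_{(x,z)}=\|\xi\|^2+|\zeta-\omega(x,\xi)|^2 .\tag{1.2}$$

Left translations preserve (1.2). The projection on $H$ does not increase lengths, and (1.2) is uniformly equivalent to the norm of $H\times Z$ wherever $\|x\|$ is bounded. So every $d$-Cauchy sequence converges, and $G$ is complete.

Call $x\in H$ *resonant* if $x(n,t)/(t-t_0)$ belongs to $L^2(0,1)$ for some $n$ and some $t_0\in[0,1]$. If $\varphi:\mathbb R\to\mathbb C$ is $C^1$, $\eta\in Z$ and $y\in H$, then

$$\varphi(\eta\cdot s)\,y\ \text{ nonresonant}\quad\Longrightarrow\quad \varphi \text{ has no zero in }\ ]-|\eta|,|\eta|[\,.\tag{1.3}$$

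Indeed, by density of the $a_n$, such a zero could be written $t_0\,\eta\cdot a_n$ with $t_0\in[0,1]$, and then $\varphi(t\,\eta\cdot a_n)=O(|t-t_0|)$.

**LEMMA 1.2.** *Let $K\subset H$ be compact. For a residual set of $x_0\in H$, no element of $K+x_0$ is resonant.*

*Proof.* Let $Q_{n,m}$ be the set of $x$ such that $x(n,t)/(t-t_0)$ has $L^2$ norm at most $m$ for some $t_0\in[0,1]$. It suffices to show that $Q_{n,m}-K$ is nowhere dense.

Let $x_1\in H$ and $\epsilon>0$, and fix $\ell\in\,]0,1[$ with $m\ell^{1/2}<\epsilon/2$. For each $y\in Q_{n,m}$ there is an interval $I\subset[0,1]$ of length $\ell$, containing the corresponding $t_0$, such that

$$\int_I|y(n,t)|\,dt\le m\ell^{3/2}<\epsilon\ell/2.\tag{1.4}$$

The functions $1_I\,(x+x_1)(n,\cdot)$, with $x\in K$ and $I$ of length $\ell$, form a compact subset of $L^2(0,1)$. Since $e^{iNt}\to0$ weakly, there is an $N$ for which

$$\Big|\int_I(x+x_1)(n,t)\,e^{-iNt}dt\Big|\le\epsilon\ell/4$$

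for all these $x$ and $I$.

Let $x_2$ be obtained from $x_1$ by adding $\epsilon e^{iNt}$ on $\{n\}\times[0,1]$, so that $\|x_2-x_1\|=\epsilon$. If $\|x_0-x_2\|<\epsilon\ell^{1/2}/4$, then

$$\Big|\int_I(x+x_0)(n,t)\,e^{-iNt}dt\Big|\ge\epsilon\ell/2$$

for all $x\in K$ and all $I$. By (1.4), $x_0\notin Q_{n,m}-K$. ∎

Define an odd function $\psi$ on $]-1,1[$ by $\psi(0)=0$ and

$$\psi(b/\pi)=\frac{2b-\sin 2b}{4\sin^2 b},\qquad 0<|b|<\pi .$$

**LEMMA 1.3.** *Suppose $(x,z)\in\mathcal E(0)$ and $x$ is nonresonant. Then there is $\theta\in Z$ with $|\theta|\le1$ such that the function $w=\psi(\theta\cdot s)|x|^2$ is integrable and*

$$z=\pi\theta+\int_\Omega ws,\tag{1.5}$$

$$(1-|\theta\cdot s|)^2\,|w|\le|x|^2\quad\text{a.e.},\tag{1.6}$$

$$|z|-\pi\le\|w\|_1\le2|z|+4\|x\|^2 .\tag{1.7}$$

*Proof.* Let $(x_\tau,z_\tau)$, $0\le\tau\le1$, be a geodesic from $0$ to $(x,z)$. Varying $z_\tau$ in the energy integral shows that $\eta=\dot z_\tau-\omega(x_\tau,\dot x_\tau)$ is constant. Varying $x_\tau$ gives

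$$\langle\ddot x_\tau,h\rangle=-2\eta\cdot\omega(h,\dot x_\tau)\qquad\text{for all }h\in H.$$

This says that $\ddot x_\tau=2ib\,\dot x_\tau$, where $b=\eta\cdot s$. With $v=\dot x_0$, we find

$$\dot x_\tau=e^{2ib\tau}v,\qquad x_\tau=e^{ib\tau}\,\frac{\sin b\tau}{b}\,v,\qquad \operatorname{Im}(\bar x_\tau\dot x_\tau)=\frac{\sin^2b\tau}{b}\,|v|^2,$$

the quotients being extended by continuity at $b=0$.

Apply (1.3) with $\varphi(b)=e^{ib}(\sin b)/b$. It gives $|\eta|\le\pi$. Put $\theta=\eta/\pi$, and note that $|b|<\pi$ a.e. Integrating $\dot z_\tau$ yields (1.5), with

$$w=|v|^2\int_0^1\frac{\sin^2b\tau}{b}\,d\tau=\psi(\theta\cdot s)\,|x|^2 .$$

We have $|w|\le|v|^2$, and $(\sin b)/b\ge1-|b|/\pi$ on $[-\pi,\pi]$. This proves (1.6).

The first inequality in (1.7) follows from (1.5). For the second, $w$ has the sign of $\theta\cdot s$, so

$$\int|\theta\cdot s|\,|w|\le\theta\cdot z\le|z| .$$

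The set where $|\theta\cdot s|\ge\frac12$ therefore contributes at most $2|z|$ to $\|w\|_1$. On its complement, $|w|\le4|x|^2$. ∎

The next lemma shows that these relations can be defeated on a whole compact set at once. The parameters $\alpha$ and $\beta$ are included for use in Section 3.

**LEMMA 1.4.** *Let $K\subset H$ and $L\subset Z$ be compact. For every sufficiently large $R$ there is $z_0\in Z$ with the following property. If $x\in K$ and $z\in L+z_0$, then $|z|\ge R/4$, and $z$ has no representation*

$$z=\alpha\theta+\beta\int_\Omega ws\tag{1.8}$$

*in which $\alpha,\beta\in\mathbb R$, $\theta\in Z$ and $w\in L^1(\Omega;\mathbb R)$ satisfy (1.6) and*

$$|\theta|\le1,\qquad|\beta|\le1,\qquad|\alpha|\le3|z|,\qquad \tfrac12|z|\le\|w\|_1\le3|z| .\tag{1.9}$$

*Proof.* By compactness there are integers $N_1<N_2<\cdots$ such that

$$\int_{n>N_j}|x|^2\le8^{-4j}\qquad\text{for all }x\in K.\tag{1.10}$$

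Take $R\ge 1000$ such that $|z|\le R$ on $L$. Choose inductively an orthonormal sequence $(e_j)$ in $Z$, with $e_j$ orthogonal to $a_1,\dots,a_{N_j}$ and to a finite $R4^{-j}$-net of $L$. Set

$$z_0=2R\sum_{j\ge1}4^{-j}e_j .$$

Every $z\in L+z_0$ then satisfies

$$z\cdot e_j\ge R4^{-j}\quad(j\ge1),\qquad R/4\le|z|\le2R.\tag{1.11}$$

Suppose such a $z$ has a representation as stated. Put $\rho=(1-|\theta\cdot s|)^{1/2}$ and $\delta_j=|\theta\cdot e_j|$. At each point of $\Omega$, one of the vectors $\theta\pm s$ has norm at most $\sqrt2\rho$. Hence

$$\big|\,|s\cdot e_j|-\delta_j\big|\le\sqrt2\,\rho.\tag{1.12}$$

We first bound $\delta_j$ from below. Hölder's inequality, (1.6) and (1.10) give

$$\int_{n>N_j}\rho|w|\le\|w\|_1^{3/4}\Big(\int_{n>N_j}\rho^4|w|\Big)^{1/4}\le(6R)^{3/4}8^{-j}.$$

Take the inner product of (1.8) with $e_j$. Since $s\cdot e_j=0$ for $n\le N_j$, we obtain

$$R4^{-j}\le|\alpha|\delta_j+\int_{n>N_j}(\delta_j+\sqrt2\rho)|w|\le12R\,\delta_j+\sqrt2\,(6R)^{3/4}8^{-j}.$$

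As $R\ge1000$, the last term is at most $\frac12R4^{-j}$. Thus $\delta_j\ge4^{-j}/24$.

Now use (1.12) for $n\le N_j$. It gives $\rho\ge\delta_j/\sqrt2$ there, and so, by (1.6),

$$|w|\le4\cdot24^4\cdot4^{4j}\,|x|^2\qquad\text{for }n\le N_j .$$

We integrate over the block $n\le N_1$ and over the blocks $N_j<n\le N_{j+1}$:

$$\|w\|_1\le4\cdot96^4\Big(\|x\|^2+\sum_{j\ge1}4^{4j}8^{-4j}\Big)\le4\cdot96^4\,(\|x\|^2+1).$$

The right-hand side is bounded on $K$ independently of $R$. For large $R$ this contradicts $\|w\|_1\ge|z|/2\ge R/8$. ∎

*Proof of Theorem 1.1.* Let $K\subset G$ be compact. By Lemma 1.2 there is $x_0$ such that all points of the compact set $(x_0,0)K$ have nonresonant first component. Apply Lemma 1.4 to the two projections of this set, with $R$ large, to obtain $z_0$.

Suppose a point $(x,z)$ of $(x_0,z_0)K$ belonged to $\mathcal E(0)$. Lemma 1.3 would give (1.6) and (1.8), with $\alpha=\pi$ and $\beta=1$. Since $|z|\ge R/4$ and $\|x\|$ is bounded, (1.7) would imply (1.9). Lemma 1.4 forbids this.

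So $(x_0,z_0)K$ misses $\mathcal E(0)$. As left translations are isometries, we may take $p=(x_0,z_0)^{-1}$. ∎

The topology of the manifold plays no part.

**COROLLARY 1.5.** *Every connected, separable, metrizable, infinite-dimensional Hilbert manifold $N$ carries a complete metric for which each compact set is disjoint from some $\mathcal E(p)$.*

*Proof.* Homotopy equivalent manifolds of this kind are diffeomorphic [6, 9], so $N$ is diffeomorphic to $N\times G$. Give $N$ any complete metric [4, Theorem 2.1], and give $N\times G$ the product metric. Geodesics and compact sets of the product project to geodesics and compact sets of $G$. ∎

## 2. The Measure of the Exceptional Set

There is no canonical volume in infinite dimensions, but Theorem 1.1 deals with all measures together. Recall that a universally measurable subset of a separable Hilbert space is *Haar null* if some Borel probability measure vanishes on all its translates.

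**COROLLARY 2.1.** *For every Borel probability measure $\mu$ on $G$,*

$$\inf_{p\in G}\mu(\mathcal E(p))=0 .$$

*Moreover, $G\setminus\mathcal E(0)$ is not Haar null in $H\times Z$.*

*Proof.* The measure $\mu$ is tight, so the first assertion follows from Theorem 1.1. The proof of that theorem applies unchanged to vector translations. Thus $G\setminus\mathcal E(0)$ contains a vector translate of every compact set, and tightness gives the second assertion. ∎

These base points $p$ are special: by [11], a generic point is joined to every point of a given countable set. In particular it reaches a dense subset of any given submanifold. We now show that this subset can have very small relative volume. If $\Pi$ is a finite-dimensional affine subspace of $Z$, then $\{0\}\times\Pi$ is a flat, totally geodesic submanifold of $G$.

**THEOREM 2.2.** *There is a residual set of points $p\in G$ such that, for every affine subspace $\Pi\subset Z$ of finite dimension $k\ge6$,*

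$$\operatorname{vol}_k\{z\in\Pi:\ |z|\le R,\ (0,z)\in\mathcal E(p)\}=O(R^{k-1})\qquad(R\to\infty).$$

*Thus the points of $\{0\}\times\Pi$ which lie on a geodesic through $p$ have asymptotic density zero.*

*Proof.* If $p^{-1}=(x,z_1)$, then $p^{-1}(0,z)=(x,z+z_1)$. By Lemma 1.2, $x$ is nonresonant for a residual set of $p$. Fix such an $x$. After translating $\Pi$ and summing over dyadic shells, it suffices to show that

$$S=\{z\in\Pi:\ R\le|z|\le2R,\ (x,z)\in\mathcal E(0)\}$$

has volume $O(R^{k-1})$. We use a covering argument in the manner of H. Cartan's lemma. The letter $C$ denotes constants depending at most on $k$.

On the closed unit ball $B$ of $Z$ put $\rho(\theta,\sigma)=(1-\theta\cdot\sigma)^{1/2}$. Then

$$2\rho(\theta,\sigma)^2=|\theta-\sigma|^2+(1-|\theta|^2)+(1-|\sigma|^2).$$

Hence $|\theta-\sigma|\le\sqrt2\rho(\theta,\sigma)$. Also $\rho$ satisfies the triangle inequality: three points of $B$ can be lifted to unit vectors by using three new orthogonal directions, and $\sqrt2\rho$ then gives their mutual distances.

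Let $\mu$ be the sum of the images under $s$ and $-s$ of the measure with density $|x|^2$. It has mass $2\|x\|^2$ and is carried by the open unit ball. Put $\phi(r)=\psi(1-r^2)$ for $0<r\le1$, and $\phi(r)=0$ for $r\ge1$. The proof of (1.6) gives $0\le\phi(r)\le r^{-4}$. Since $\psi$ has a double pole at $1$, the function $\phi$ is locally Lipschitz with $|\phi'(r)|\le Cr^{-5}$.

Put $\Lambda=R/20$, and assume $\Lambda\ge2\|x\|^2+1$. By Lemma 1.3, each $z\in S$ has a $\theta\in B$ with

$$z=\pi\theta+\int\phi(\rho(\theta,\sigma))\,\sigma\,d\mu(\sigma),\qquad\int\phi(\rho(\theta,\sigma))\,d\mu(\sigma)\le5R.\tag{2.1}$$

Let $D(\theta,r)=\{\sigma\in B:\rho(\theta,\sigma)\le r\}$. Let $r(\theta)$ be the largest $r\ge0$ such that $\mu(D(\theta,r))\ge\Lambda r^5$. Then $r(\theta)\le1$, and

$$\int_{\rho(\theta,\cdot)>r(\theta)}\rho(\theta,\cdot)^{-4}d\mu\le\int_{r(\theta)}^\infty4r^{-5}\mu(D(\theta,r))\,dr\le4\Lambda+2\|x\|^2\le5\Lambda.\tag{2.2}$$

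If $r(\theta)=0$ in (2.1), then $|z|\le\pi+5\Lambda<R$. So $r(\theta)>0$ whenever $z\in S$.

Run through the classes $2^{-l-1}<r(\theta)\le2^{-l}$, $l=0,1,\dots$, extending at each stage a disjoint family of sets $D(\theta,r(\theta))$ to a maximal one. These sets have positive measure. We obtain countably many points $\theta_i$, with radii $r_i=r(\theta_i)$, such that

$$\sum_i r_i^5\le2\|x\|^2/\Lambda,\tag{2.3}$$

and every $\theta$ with $r(\theta)>0$ satisfies $\rho(\theta,\theta_i)\le3r_i$ for some $i$.

Write $\rho_i=\rho(\theta_i,\cdot)$, and let $P_i$ be the orthogonal projection on $\theta_i^\perp$. Then $|P_i\sigma|\le\sqrt2\rho_i(\sigma)$ on $B$. Set

$$c_i=\int_{\rho_i>6r_i}\phi(\rho_i(\sigma))\,P_i\sigma\,d\mu(\sigma).$$

Let $z,\theta$ satisfy (2.1), with $\rho(\theta,\theta_i)\le3r_i$. Where $\rho_i>6r_i$ we have

$$|\phi(\rho(\theta,\cdot))-\phi(\rho_i)|\le Cr_i\rho_i^{-5}.$$

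Splitting the integral in (2.1) at $\rho_i=6r_i$ and using (2.2), we get

$$|P_iz-c_i|\le3\sqrt2\,\pi r_i+6\sqrt2\,r_i\cdot5R+Cr_i\int_{\rho_i>r_i}\rho_i^{-4}d\mu\le CRr_i .$$

So $z$ lies within $CRr_i$ of $c_i+\mathbb R\theta_i$, hence also of the orthogonal projection of that set on $\Pi$. The points of $\Pi$ with this property and with $|z|\le2R$ have volume at most $CR(Rr_i)^{k-1}\le CR^kr_i^5$. Summing with (2.3) gives $\operatorname{vol}_kS\le C\|x\|^2R^{k-1}$. ∎

## 3. Polynomials on Hilbert Space

By [10, Corollary 2.5], a $C^1$ function on a Banach space which is bounded below and grows superlinearly has a derivative with dense range. The lemmas of Section 1 show how much this range can omit, even for a polynomial on a Hilbert space. We identify the space with its dual.

**THEOREM 3.1.** *On $V=H\times Z$, consider the continuous polynomial of degree four*

$$F(y,u)=\frac14\|y\|^4+\frac12\Big|u-\frac12\int_\Omega|y|^2s\Big|^2 .$$

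*It satisfies $F(v)\ge(\|v\|^2-1)/5$. For every compact $K\subset V$ there is $f_0\in V$ such that none of the equations*

$$F'(v)=f_0+f,\qquad f\in K,$$

*has a solution. In particular $V\setminus F'(V)$ is not Haar null.*

*Proof.* The lower bound follows from $|u|^2\le4F$ and $\|y\|^2\le F+1$. The equation $F'(y,u)=(x,z)$ reads

$$z=u-\frac12\int_\Omega|y|^2s,\qquad x=(\lambda-z\cdot s)\,y,\qquad\text{where }\lambda=\|y\|^2 .\tag{3.1}$$

Choose $x_0$ by Lemma 1.2 for the projection of $K$ on $H$. Then choose $z_0$ by Lemma 1.4 for the projections of $K+(x_0,0)$, with $R$ large. Put $f_0=(x_0,z_0)$.

Suppose (3.1) holds with $(x,z)\in K+f_0$. By (1.3), $\lambda\ge|z|\ge1$. Put $\theta=z/\lambda$ and $w=|y|^2$. Then $|\theta|\le1$ and $x=\lambda(1-\theta\cdot s)y$, which implies (1.6).

If $\lambda>3|z|$, then $\|x\|\ge\frac23\lambda^{3/2}\ge(R/4)^{3/2}$, which is impossible for large $R$. So $|z|\le\lambda=\|w\|_1\le3|z|$. Now $z=\lambda\theta$ is a representation (1.8), with $\alpha=\lambda$ and $\beta=0$, which satisfies (1.9). This contradicts Lemma 1.4. ∎

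Degree four is the least possible. A continuous polynomial of lower degree with such a lower bound is quadratic with a coercive quadratic part, and its derivative is onto.

## 4. Targets of Finite Length

We return to an arbitrary complete separable manifold $M$. Theorem 2.2 shows that a generic point need not reach almost all of a six-dimensional target. For small enough targets it does. We write $\mathcal H^1$ for one-dimensional Hausdorff measure.

**THEOREM 4.1.** *Let $\nu$ be a finite Borel measure on $M$, carried by a countable union of Borel sets of finite $\mathcal H^1$ measure. Then $\nu(M\setminus\mathcal M(p))=0$ for a residual set of points $p$.*

When $\nu$ is a point mass, this is the existence part of Ekeland's theorem [11]. As in that paper, we obtain geodesics by differentiating the distance.

We use the following consequence of the Borwein–Preiss principle [5], due in this form to Fabian [12]. If $\Phi$ is a continuous convex function on a Hilbert space, then for a dense set of points $p$,

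$$\Phi(p+v)+\Phi(p-v)-2\Phi(p)=O(\|v\|^2)\qquad(v\to0).\tag{4.1}$$

**LEMMA 4.2.** *Let $X$ be a separable Hilbert space and $f:X\times X\to\mathbb R$ a convex Lipschitz function. Let $\nu$ be a finite Borel measure on a compact set $K\subset X$ with $\mathcal H^1(K)<\infty$. Then, for a residual set of $p$, the function $f(\cdot,q)$ is Fréchet-differentiable at $p$ for $\nu$-almost every $q$.*

*Proof.* Put

$$\Delta(p,q;v)=f(p+v,q)+f(p-v,q)-2f(p,q)\ge0,\qquad\kappa(p,q)=\inf_{t>0}\ \sup_{\|v\|=t}\frac{\Delta(p,q;v)}t .$$

The function $\kappa$ is bounded and upper semicontinuous. By convexity it vanishes exactly when $f(\cdot,q)$ is Fréchet-differentiable at $p$. By Fatou's lemma $\int\kappa(p,q)\,d\nu(q)$ is upper semicontinuous in $p$, so its zero set is a $G_\delta$. We must show that this set is dense.

Apply (4.1) to the Lipschitz function $\Phi=\int f(\cdot,q)\,d\nu(q)$. For a dense set of $p$ there is $C>0$ with

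$$\int\Delta(p,q;v)\,d\nu(q)\le C\|v\|^2\qquad\text{for all }v\in X.\tag{4.2}$$

Fix such a $p$ and $\epsilon>0$. We show that $D=\{q\in K:\kappa(p,q)>\epsilon\}$ is $\nu$-null.

Let $q\in D$. Take nonzero $v_k\to0$ with $\Delta(p,q;v_k)\ge\epsilon\|v_k\|$, and subgradients $(\xi_k^\pm,\eta_k^\pm)$ of $f$ at $(p\pm v_k,q)$. The vector $\zeta_k=\xi_k^+-\xi_k^-$ satisfies $\langle\zeta_k,v_k\rangle\ge\Delta(p,q;v_k)$, so $\|\zeta_k\|\ge\epsilon$. Along a subsequence, $\eta_k^++\eta_k^-$ converges weakly, hence uniformly on $K$, to some $2\eta$. Adding the two subgradient inequalities gives

$$f(p+v,q')+f(p-v,q')\ge2f(p,q)+\langle\zeta_k,v\rangle+2\langle\eta,q'-q\rangle-o(1),$$

uniformly in $v\in X$ and $q'\in K$.

Fix $\delta>0$ and a dense sequence $(y_l)$ in $X$. Let $D_l$ be the set of $q\in K$ with the following property: for every $\gamma>0$ there is $\zeta$ with $\|\zeta\|\ge\epsilon$ such that, for all $v\in X$ and $q'\in K$,

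$$f(p+v,q')+f(p-v,q')\ge2f(p,q)+\langle\zeta,v\rangle+2\langle y_l,q'-q\rangle-2\delta\|q'-q\|-\gamma.\tag{4.3}$$

The sets $D_l$ are closed, and by the preceding paragraph they cover $D$.

Let $q,q'\in D_l$. Exchange their roles in (4.3), take $v=0$, and let $\gamma\to0$. This gives

$$f(p,q)\ge f(p,q')+\langle y_l,q-q'\rangle-\delta\|q-q'\| .$$

Inserting this in (4.3), we obtain

$$\Delta(p,q';v)\ge\langle\zeta,v\rangle-4\delta\|q-q'\|-\gamma,\tag{4.4}$$

where $\zeta$ does not depend on $q'$ or $v$.

Let $S\subset D_l$ be a Borel set containing $q$. Take $v=h\zeta/\|\zeta\|$ with $h\ge0$, integrate (4.4) over $q'\in S$, and let $\gamma\to0$. By (4.2),

$$\nu(S)\,(\epsilon h-4\delta\operatorname{diam}S)\le Ch^2 .$$

The choice $h=\epsilon\nu(S)/(2C)$ yields $\nu(S)\le16C\delta\epsilon^{-2}\operatorname{diam}S$. Hence $\nu\le16C\delta\epsilon^{-2}\mathcal H^1$ on the Borel subsets of each $D_l$. Making these sets disjoint, we get

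$$\nu(D)\le16C\delta\epsilon^{-2}\mathcal H^1(K).$$

Since $\delta$ is arbitrary, $\nu(D)=0$. ∎

The next lemma collects two facts of a familiar kind; compare [11].

**LEMMA 4.3.** (a) *Every point of $M\times M$ has a neighbourhood, a product of two chart balls, on which $C(\|p\|^2+\|q\|^2)-d(p,q)^2$ is convex and Lipschitz for some $C$.*

(b) *If $d(\cdot,q)$ is Fréchet-differentiable at $p\ne q$, then $q\in\mathcal M(p)$.*

*Proof.* (a) Take charts centred at the two points, on whose unit balls the metric is uniformly equivalent to the norm and has two bounded derivatives. Let $p,q$ be close to the centres, and let $c:[0,1]\to M$ be a constant-speed path from $p$ to $q$ of length at most $d(p,q)+1$. There is $\tau\in\,]0,\frac12[$, independent of $p,q,c$, such that $c$ stays in the respective chart balls of radius $\frac12$ on $[0,\tau]$ and on $[1-\tau,1]$.

Add $(1-t/\tau)v$ to $c(t)$ on the first interval, and $(1-(1-t)/\tau)v'$ on the second. For $\|v\|,\|v'\|<\frac12$, the energy of the new path is a function of $(v,v')$ whose second derivative is bounded independently of $c$. It majorizes $d(p+v,q+v')^2$, and its value at $0$ can be made arbitrarily close to $d(p,q)^2$. Therefore

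$$d(p+v,q+v')^2+d(p-v,q-v')^2-2d(p,q)^2\le2C(\|v\|^2+\|v'\|^2).$$

Since $d^2$ is locally Lipschitz, (a) follows.

(b) Suppose first that $d(\cdot,q)$ has a Fréchet subgradient $\zeta$ at a point $m\ne q$. Necessarily $\|\zeta\|\le1$. For small $\delta$, every path from $m$ to $q$ crosses the geodesic sphere of radius $\delta$ about $m$. So there are unit vectors $u_j$ such that

$$d(\exp_m tu_j,q)\to d(m,q)-t$$

for $t=\delta$, and hence for all $t\in[0,\delta]$. The subgradient inequality, with $t\to0$, gives $\limsup\langle\zeta,u_j\rangle\le-1$. Thus $u_j\to-\zeta$, and

$$\|\zeta\|=1,\qquad d(\exp_m(-t\zeta),q)=d(m,q)-t\quad(0\le t\le\delta).\tag{4.5}$$

Now let $\zeta$ be the gradient at $p$. The geodesic $c(t)=\exp_p(-t\zeta)$ is defined for all $t$, by completeness. Let $T$ be the largest $t\le d(p,q)$ with $d(c(t),q)=d(p,q)-t$. By (4.5), $T>0$.

Suppose $T<d(p,q)$, and put $m'=c(T-\delta')$ with $\delta'>0$ small. The function $d(m',q)-d(m',\cdot)$ is a minorant of $d(\cdot,q)$ which agrees with it at $c(T)$. It is smooth there, with gradient $-\dot c(T)$. So (4.5) applies at $c(T)$ and contradicts the choice of $T$. Hence $T=d(p,q)$ and $c(T)=q$. ∎

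*Proof of Theorem 4.1.* Cover $M\times M$ by countably many products $U\times U'$ as in Lemma 4.3(a), small enough for the charts to be bi-Lipschitz. On each, extend the convex function of that lemma to a convex Lipschitz function on the whole model space.

By inner regularity, the restriction of $\nu$ to $U'$ is carried by countably many compact sets of finite $\mathcal H^1$ measure. Apply Lemma 4.2 to each of them. Outside a countable union of meagre sets of points $p$, the function $d(\cdot,q)^2$ is Fréchet-differentiable at $p$ for $\nu$-almost every $q$. Lemma 4.3(b) concludes the proof, the case $q=p$ being trivial. ∎

## 5. A Target of Dimension One

The hypothesis of Theorem 4.1 cannot be relaxed to "Hausdorff dimension at most one."

**THEOREM 5.1.** *There are a complete, conformally flat $C^\infty$ metric on $\ell^2$, a compact set $K$ of Hausdorff dimension one, and a probability measure $\nu$ on $K$, such that*

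$$\nu(\mathcal M(p))\to0\qquad\text{as }p\to0 .$$

We build a sequence of competing shortcuts, as in Grossman's ellipsoid [13]. Giving each member of a dense family its own orthogonal direction, and then exploiting square summability, is a device of Matoušek and Matoušková [16].

*Proof.* Label an orthonormal basis of $\ell^2$ as $u$, $(g_i)_{i\ge1}$ and $(f_w)$, where $w$ runs over the nonempty finite binary words.

*The target.* For $\sigma\in\Sigma=\{0,1\}^{\mathbb N}$, let $\sigma|j$ be its initial word of length $j$, and put

$$q_0(\sigma)=c\sum_{j\ge1}j^32^{-j}f_{\sigma|j},\qquad b(\sigma)=c\sum_{j\ge1}j^{-1}f_{\sigma|j}.$$

Here $c>0$ is so small that both norms are less than $1/100$. Let $q(\sigma)=12u+q_0(\sigma)$ and $K=q(\Sigma)$. Let $\nu$ be the image under $q$ of the fair coin-tossing measure $\mathbb P$. For each $J$, the set $K$ is covered by $2^J$ sets of diameter $O(J^32^{-J})$, so its dimension is at most one.

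If the longest common initial word of $\sigma$ and $\sigma'$ has length $J\le\infty$, then

$$\|q_0(\sigma)-b(\sigma')\|^2=c_0+\Gamma(\sigma,\sigma'),\qquad\Gamma(\sigma,\sigma')=2c^2\sum_{j>J}j^22^{-j},$$

where $c_0$ is a constant. The inequality $\Gamma\le2^{2-l}$ forces $c^2(J+1)^22^{-J}\le2^{2-l}$, hence $2^{-J}\le C2^{-l}l^{-2}$. Consequently, for every $\sigma'$ and $l\ge1$,

$$\mathbb P\{\sigma:\Gamma(\sigma,\sigma')\le2^{2-l}\}\le C\,2^{-l}l^{-2}.\tag{5.1}$$

*The metric.* Let $Y=\{y\perp u:\|y\|<1/100\}$. Take a dense sequence $(y_n,\sigma_n)$ in $Y\times\Sigma$, each $y_n$ having finite support. Choose distinct vectors $e_n$ among the $g_i$, with $e_n\perp y_1,\dots,y_n$. Let $T_n$ be the segment with endpoints

$$\alpha_n=u+e_n+y_n,\qquad\beta_n=11u+e_n+b(\sigma_n).$$

Let $W_n$ be its closed neighbourhood of radius $\epsilon_n=1/(100n)$. The $e_n$-coordinate equals $1$ on $T_n$ and $0$ on $T_m$ for $m<n$. So the $W_n$ are at mutual distance at least $0.98$.

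Choose a smooth function $\lambda$ with $\lambda=1$ outside $\bigcup W_n$, $\epsilon_n\le\lambda\le1$ on $W_n$, and $\lambda=\epsilon_n$ on $T_n$. Our metric is $\lambda^2\|\cdot\|^2$. A path meeting two different $W_n$ has length at least $0.98$. Hence $\lambda$ has a positive lower bound on each Riemannian ball of radius $\frac14$, and the metric is complete.

*The minimal geodesics.* Let $\|p\|<1/100$. Write $p=tu+p'$ with $p'\in Y$, and put $p_n=\langle p,e_n\rangle$. Let $q=q(\sigma)$. The points of $T_n$ nearest in norm to $p$ and to $q$ are $\alpha_n$ and $\beta_n$. The distances $A_n=\|p-\alpha_n\|$ and $B_n=\|q-\beta_n\|$ satisfy

$$A_n^2=A^2+\|p'-y_n\|^2-2p_n,\qquad B_n^2=B^2+\Gamma(\sigma,\sigma_n),\tag{5.2}$$

where $A=(1+(1-t)^2)^{1/2}$ and $B=(2+c_0)^{1/2}$. All of $A,B,A_n,B_n$ lie between $1.39$ and $1.44$.

Travelling along $T_n$ gives $d(p,q)\le A_n+11\epsilon_n+B_n$. Let $n\to\infty$ along a subsequence for which $(y_n,\sigma_n)\to(p',\sigma)$. Since $p_n\to0$, we obtain

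$$d(p,q)\le A+B<3 .$$

Suppose a minimal geodesic joins $p$ to $q$. As $\|p-q\|>11$, it meets some $W_n$. It meets only one, for otherwise its length would be at least $1.38+0.98+1.38>3$.

Its parts before the first and after the last contact with $W_n$ have lengths at least $A_n-\epsilon_n$ and $B_n-\epsilon_n$. The remaining part has Euclidean length at least $8$, hence Riemannian length at least $8\epsilon_n$. It follows that $A_n+B_n\le A+B$, that is, $0\le B_n-B\le A-A_n$. By (5.2),

$$\|p'-y_n\|^2\le2p_n,\qquad\Gamma(\sigma,\sigma_n)\le2(A^2-A_n^2)\le4p_n.\tag{5.3}$$

*Counting.* If $p_n=0$ in (5.3), then $\sigma=\sigma_n$, and these $\sigma$ form a null set. Let $I_l$ be the set of $n$ which satisfy $2^{-l-1}<p_n\le2^{-l}$ and the first inequality in (5.3). If $n$ is its least element, then

$$2^{-2l-2}\,\#I_l\le\sum_{m\ge n}p_m^2\le\|p'-y_n\|^2\le2^{1-l},$$

because $y_n\perp e_m$ for $m\ge n$. So $\#I_l\le2^{l+3}$. Moreover $I_l$ is empty unless $2^{-l-1}<\|p\|$. By (5.1) and (5.3),

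$$\nu(\mathcal M(p))\le8C\sum_{l:\ 2^{-l-1}<\|p\|}l^{-2},$$

which tends to zero with $p$.

Finally, Theorem 4.1 now shows that $\mathcal H^1(K)=\infty$. So the dimension of $K$ is exactly one. ∎

## 6. Conclusion

The closest earlier example is Atkin's [1], which gives two points joined by no geodesic. Theorem 1.1 replaces one of them by an arbitrary compact set, in a single manifold which is homogeneous and real analytic.

Two recent positive results may be set against it. Bauer, Harms and Michor [3] obtain minimal geodesics for strong invariant metrics on half-Lie groups under an additional hypothesis; the group $G$ shows that invariance alone is not enough. Maier [15] proves that every separable Hilbert manifold carries a complete metric with minimal geodesics between all points of a component. By Corollary 1.5, in infinite dimensions it also carries one with the opposite behaviour.

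The failure of "almost everywhere" for *minimizers* has precedents in Hilbert space. Matoušek and Matoušková [16] constructed an equivalent norm which is Fréchet-differentiable only on an Aronszajn null set, and Duda [7] deduced that nearest points need not exist almost everywhere. Sections 1–3 differ in that the data are polynomial and all critical points are excluded, whether minimizing or not. Azagra and Jiménez-Sevilla [2] constructed a $C^1$ bump function on $\ell^2$ whose gradient range has empty interior, which is a different kind of smallness from that of Theorem 3.1. Lemma 4.2 is in the spirit of the results on differentiability along typical curves and surfaces in [14].

Theorems 4.1 and 5.1 show that one is the critical Hausdorff dimension for reaching almost all of a target from a generic point by minimal geodesics. We have not determined the critical dimension when arbitrary geodesics are allowed. Theorems 4.1 and 2.2 place it between one and six.
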